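\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MAXKSAT}{\textnormal{MAX-$k$-SAT}}
\newcommand{\PneNP}{\mathrm{P}\ne\mathrm{NP}}

\title{Learning-Augmented MAX-$k$-SAT with Worst-Case Prediction Errors:\\ Two Sharp Thresholds for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a predicted assignment with arbitrarily placed errors can help a polynomial-time algorithm for \MAXKSAT{}.
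Suppose that an average clause contains at most $c\,2^{-k}$ mispredicted variables, and let $W$ be the Lambert function.
Assuming $\PneNP$, we show that for fixed $c$ and large $k$ the best approximation ratio has three phases.
Up to $c=2/W(2)\approx2.346$, it falls linearly in $c$, to leading order, toward the ratio $1-2^{-k}$ of a random assignment.
Strictly between $2/W(2)$ and $2/W(1)\approx3.526$, the random assignment can still be beaten, and the best margin is $\Theta(4^{-k}/k)$.
Above $2/W(1)$, it cannot be beaten by any constant, even on satisfiable formulas.
We also find the best width-independent constant in the local bound of He, Xue, Li and Zhou, whose algorithm loses at most $2^{k+1}\Delta\varepsilon$ clauses when the prediction has $\varepsilon$ errors and each literal occurs at most $\Delta$ times.
The factor $2^{k+1}$ can be replaced by any constant above $W(1)\approx0.567$.
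If $\PneNP$, no constant below $W(1)$ is possible once $k$ is large enough.
\end{abstract}

\section{Introduction}\label{sec:intro}
In \MAXKSAT{}, the input is a set of $m$ distinct clauses over $n$ Boolean variables, each with exactly $k$ literals on distinct variables.
The goal is to maximize the number $p(\x)$ of satisfied clauses.
A random assignment has approximation ratio $1-2^{-k}$, and for $k\ge3$ every larger ratio is NP-hard to achieve~\citep{Hastad}.
A learning-augmented algorithm tries to get past this barrier with the help of a prediction $\widehat\x$ of an optimal assignment $\x^*$.

\citet{He} study this setting with no assumption on where the prediction errs.
Their algorithm, \textsc{Leap}, applies to all smooth integer programs, and \MAXKSAT{} is their running example.
If $\varepsilon=\|\widehat\x-\x^*\|_1$ and each literal occurs in at most $\Delta$ clauses, it returns an assignment $\z$ with
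\begin{equation}\label{eq:leap}
 p(\z)\ge\OPT-2^{k+1}\Delta\varepsilon .
\end{equation}
They also prove that the order $\Delta\varepsilon$ is optimal if $\PneNP$.

The order of the loss does not tell us when a prediction is worth using.
A random assignment already loses at most $2^{-k}m$ clauses, so the answer depends on the constant, and returning $\widehat\x$ itself loses at most $\Delta\varepsilon$.
We therefore ask how far guarantees such as \eqref{eq:leap} can be improved.
\begin{enumerate}[label=Q\arabic*.]
 \item \emph{What is the smallest loss per prediction error that is achievable in polynomial time?}
 \item \emph{At what error rate does a prediction stop helping to beat the random assignment?}
\end{enumerate}

\subsection{Framework and Main Results}
Both answers involve the Lambert function, defined by $W(s)e^{W(s)}=s$ for $s\ge0$.
Put
\[
 \omega_1=W(1)=0.5671\ldots,\qquad \omega_2=W(2)=0.8526\ldots,
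 \qquad\text{so that}\quad e^{-\omega_1}=\omega_1,\quad e^{-\omega_2}=\omega_2/2 .
\]
All algorithms in this paper are deterministic.
For Q1, the best constant that works for all widths is $\omega_1$.

\begin{theorem}[Informal version of Theorems~\ref{thm:local} and~\ref{thm:local-hard}]
For every $\eta>0$, a polynomial-time algorithm guarantees $p(\z)\ge\OPT-(\omega_1+\eta)\Delta\varepsilon$ for every $k$, without knowing $\varepsilon$.
If $\PneNP$ and $k\ge k_0(\eta)$, no polynomial-time algorithm guarantees $p(\z)\ge\OPT-(\omega_1-\eta)\Delta\varepsilon$.
\end{theorem}

For Q2, define the \emph{error mass} $\lambda$ as the average number of mispredicted variables in a clause.
A formula is \emph{regular} if all variables occur equally often, and in that case $\lambda=k\varepsilon/n$.
Let $\rho_k(c)$ be the supremum of the approximation ratios achievable in polynomial time under the promise that $\lambda\le c\,2^{-k}$ with respect to some optimal assignment.

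\begin{theorem}[Informal version of Theorem~\ref{thm:phases}]
Assume $\PneNP$ and fix $c>0$.
As $k\to\infty$,
\[
 \rho_k(c)=
 \begin{cases}
  1-\bigl(\omega_2c/2+o(1)\bigr)2^{-k} & \text{if } c\le 2/\omega_2,\\[2pt]
  1-2^{-k}+\Theta(4^{-k}/k) & \text{if } 2/\omega_2<c<2/\omega_1,\\[2pt]
  1-2^{-k} & \text{if } c>2/\omega_1 \text{ and } k\ge k_0(c).
 \end{cases}
\]
The hardness holds on satisfiable regular formulas.
\end{theorem}

On regular formulas, predictions thus become useless at the error rate
\[
 \frac{\varepsilon}{n}=\Bigl(\frac{2}{W(1)}+o(1)\Bigr)\frac{1}{k2^k}.
\]
For comparison, the bound \eqref{eq:leap} improves on the random assignment only when $\varepsilon/n=O(4^{-k}/k)$.

The two thresholds have a simple cause.
The hardest formulas for a given error mass are unbalanced: their mispredicted variables occur more often with one sign than with the other.
A slightly biased random assignment gains a little from this imbalance.
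To remove that gain, a hard formula must contain further occurrences that restore the balance, and these occurrences increase its error mass.

\subsection{Our Contributions}
\begin{enumerate}
 \item \emph{Width-independent rounding.}
 We give two rounding rules for a linear program centered at the prediction.
 They yield the constants $\omega_2/2$ and $\omega_1$ for two natural ways of weighting errors (Section~\ref{sec:approach}).
 \item \emph{Matching NP-hardness for large $k$.}
 One family of satisfiable formulas matches both constants.
 It combines a covering gadget with a penalty for deviating from the prediction, which can be avoided only by supplying an NP witness (Section~\ref{sec:optimality}).
 \item \emph{The three phases.}
 We embed these formulas in \MAXKSAT{} so that, in the no-case, the uniformly random assignment is optimal or nearly so.
 With a matching algorithm, this locates both thresholds and gives the order of the margin between them (Section~\ref{sec:thresholds}).
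\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:approach} and~\ref{sec:optimality} answer Q1, and Section~\ref{sec:thresholds} answers Q2.
Section~\ref{sec:conclusion} lists what remains open.
The appendix proves a scalar inequality and a lemma that removes weights and repetitions.

\section{Related Work}\label{sec:related}
\paragraph{Predictions with Worst-Case Errors.}
The closest work is that of \citet{He}, whose model we use.
Their lower bound comes from APX-hardness, so it does not identify the best constant or an error rate at which predictions are useless.
They also bound the loss in terms of the degeneracy of the formula, which can be far below $\Delta$; our bounds do not replace that result.
\citet{Bampis} use predictions on a small sample of the variables of a dense instance.
\citet{Antoniadis} give error-dependent guarantees and lower bounds for selection problems with linear objectives.

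\paragraph{Predictions with Random Errors.}
\citet{CohenAddad} and \citet{Ghoshal} study maximum cut and related problems when each label is correct with probability slightly above $1/2$.
\citet{Attias} show that revealing a random constant fraction of an optimal assignment improves the approximation ratio for satisfiability problems.
These guarantees rely on the randomness of the advice.
We are not aware of an earlier sharp threshold for \MAXKSAT{} under worst-case errors.

\paragraph{Techniques.}
Our linear program is the standard relaxation of MAX-SAT with a term for the distance to the prediction.
Rounding this relaxation through a nonlinear function goes back to \citet{GW}.
Biasing a random assignment along the linear part of the objective is also standard; see \citet{Hast}.
Our covering clauses are the maximum-coverage gadget of \citet{Feige}.
The idea of trading its uncovered fraction $e^{-s}$ against a cost linear in $s$ is due to \citet{GK}.
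Replacing variables by clouds of copies follows \citet{CST} and \citet{Trevisan}.
The ingredients specific to this paper are the rounding inequalities, the avoidable penalty, and the embedding of Section~\ref{sec:embedding}.

\section{Approach}\label{sec:approach}
We first fix notation and analyze a linear rounding rule.
We then introduce the nonlinear rule needed for the constant $\omega_1$, and derive the local guarantee from both.

\subsection{Preliminaries}
Negating variables, we assume throughout that $\widehat\x=\mathbf 0$.
The mispredicted variables are then $S=\{i:x_i^*=1\}$.
For a clause $C$, let $C^+$ and $C^-$ index its positive and negative literals, and put
\[
 v_C(\y)=\prod_{i\in C^+}(1-y_i)\prod_{i\in C^-}y_i,
 \qquad
 V(\y)=\sum_Cv_C(\y)=m-p(\y).
\]
We call $V$ the \emph{violation polynomial}.
It is multilinear, so fixing coordinates one at a time turns any $\y\in[0,1]^n$ into a Boolean $\z$ with $V(\z)\le V(\y)$.
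In particular, a value of at least $(1-2^{-k})m$ can always be attained in polynomial time.

Let $a_i$ and $b_i$ count the positive and negative occurrences of variable $i$, and put
\[
 o_i=a_i+b_i,\qquad d_i=\max\{a_i,b_i\}.
\]
Then $\lambda=\frac1m\sum_{i\in S}o_i$ and $\sum_{i\in S}d_i\le\Delta\varepsilon$.
For $\bu\in[0,1]^n$, define the relaxed violation
\[
 \xi_C(\bu)=\Bigl(1-\sum_{i\in C^+}u_i-\sum_{i\in C^-}(1-u_i)\Bigr)_+,
 \qquad
 \Xi(\bu)=\sum_C\xi_C(\bu),
\]
where $s_+=\max\{s,0\}$.
The function $\Xi$ is convex and piecewise linear, and it equals $V$ on Boolean points.

\subsection{A Linear Warm-Up}
\begin{lemma}[Linear rounding]\label{lem:linear}
For every $\bu\in[0,1]^n$, the point $\y=\omega_2\bu$ satisfies
$V(\y)\le\Xi(\bu)+\frac{\omega_2}{2}\sum_io_iu_i$.
\end{lemma}
\begin{proof}
We show that $v_C(\y)\le\xi_C(\bu)+\frac{\omega_2}2\sum_{i\in C^+\cup C^-}u_i$ for each clause.
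Let $s=\sum_{i\in C^+}u_i$.

If $C^-=\emptyset$, then $v_C(\y)\le e^{-\omega_2s}\le(1-s)_++se^{-\omega_2}$, by convexity for $s\le1$ and monotonicity for $s>1$.
This suffices because $e^{-\omega_2}=\omega_2/2$.
If $C^-=\{j\}$, then $\xi_C(\bu)=(u_j-s)_+$, and
$v_C(\y)\le\omega_2u_j\le\frac{\omega_2}2(u_j+s+\xi_C(\bu))$.
If $C^-$ contains distinct $j$ and $j'$, then $v_C(\y)\le\omega_2\min\{u_j,u_{j'}\}\le\frac{\omega_2}2(u_j+u_{j'})$.
\end{proof}

\subsection{Square-Root Rounding}
Since $o_i\le2\Delta$, linear rounding leads to the loss $\omega_2\Delta\varepsilon$.
To do better, we charge positive and negative occurrences at different rates.
Let $h(y)=y-y^2/2$.
The following inequality is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
If $0<y<1$ and $u=h(y)/\omega_1$, then $u(1-y)^{1/u}\le y(1-y)$.
\end{lemma}

\begin{lemma}[Square-root rounding]\label{lem:sqrt}
For every $\bu\in[0,1]^n$, the point with coordinates $y_i=1-\sqrt{(1-2\omega_1u_i)_+}$ satisfies
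$V(\y)\le\Xi(\bu)+\omega_1\sum_id_iu_i$.
\end{lemma}
\begin{proof}
By the choice of $y_i$, we have $y_i(1-y_i)+y_i^2/2=h(y_i)=\min\{\omega_1u_i,1/2\}$.
It therefore suffices to prove, for each clause,
\begin{equation}\label{eq:clause}
 v_C(\y)\le\xi_C(\bu)+\sum_{i\in C^+}y_i(1-y_i)+\sum_{i\in C^-}\frac{y_i^2}{2}.
\end{equation}
If some $i\in C^+$ has $y_i=1$, the left side vanishes.
Indices $i\in C^+$ with $u_i=0$ affect neither side.
So we may assume that $0<y_i<1$ and $h(y_i)=\omega_1u_i$ for all $i\in C^+$.
Put
\[
 \Pi=\prod_{i\in C^+}(1-y_i),\qquad s=\sum_{i\in C^+}u_i,\qquad\sigma=\sum_{i\in C^+}y_i .
\]

\emph{No negative literal.}
Let $r_i=(1-y_i)^{1/u_i}$, so that $\Pi=\prod r_i^{u_i}$.
For $s\le1$, the weighted AM--GM inequality gives $\Pi\le1-s+\sum u_ir_i$.
For $s>1$, it gives $\Pi\le\Pi^{1/s}\le\sum u_ir_i$.
Now \eqref{eq:clause} follows from Lemma~\ref{lem:scalar}.

\emph{One negative literal $j$.}
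Here $v_C(\y)=y_j\Pi$.
If $\sigma\ge y_j$, then $y_j\Pi\le\sum_{i\in C^+}y_i\Pi\le\sum_{i\in C^+}y_i(1-y_i)$, and we are done.
Otherwise $\sigma<y_j\le1$, so $1-\Pi\ge1-e^{-\sigma}\ge\sigma/2$ and
\[
 y_j\Pi\le y_j-\frac{\sigma^2}2\le y_j-\sum_{i\in C^+}\frac{y_i^2}2 .
\]
On the other hand, $\xi_C(\bu)\ge\omega_1(u_j-s)\ge h(y_j)-\sum_{i\in C^+}h(y_i)$.
Hence the right side of \eqref{eq:clause} is at least $y_j-\sum_{i\in C^+}y_i^2/2$.

\emph{At least two negative literals $j,j'$.}
Then $v_C(\y)\le y_jy_{j'}\le(y_j^2+y_{j'}^2)/2$.
\end{proof}

\subsection{Local Guarantee}
\begin{theorem}[Local guarantee]\label{thm:local}
For every $\eta\in(0,1]$, there is a polynomial-time algorithm that, given a formula of any width and a prediction, returns $\z$ with
\[
 \OPT-p(\z)\le(1+\eta)\min\Bigl\{\omega_1\sum_{i\in S}d_i,\ \frac{\omega_2}2\sum_{i\in S}o_i\Bigr\}
 \le(1+\eta)\min\Bigl\{\omega_1\Delta\varepsilon,\ \frac{\omega_2}2\lambda m\Bigr\}
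\]
for every optimal assignment $\x^*$.
\end{theorem}
\begin{proof}
Minimize $\Xi(\bu)+\omega_1\sum_id_iu_i$ over $[0,1]^n$ by linear programming.
Since $\x^*$ is feasible, the minimum is at most $V(\x^*)+\omega_1\sum_{i\in S}d_i$.
Apply Lemma~\ref{lem:sqrt} and fix the coordinates one at a time.
Do the same with $\Xi(\bu)+\frac{\omega_2}2\sum_io_iu_i$ and Lemma~\ref{lem:linear}, and return the better assignment.

In exact arithmetic this proves the claim with $\eta=0$.
Computing the constants and square roots to $O(\log(nm/\eta))$ bits adds at most $\eta/4$ to the loss.
The factor $1+\eta$ absorbs this, because the loss is an integer and the first minimum in the statement is either $0$ or larger than $1/4$.
\end{proof}

\section{Optimality of the Local Guarantee}\label{sec:optimality}
We first pass to a more flexible kind of formula.
We then construct the hard formulas used in all our large-$k$ lower bounds, and pad them to width $k$.

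\subsection{Templates}
A \emph{template} is a collection of weighted clauses, each of which is a list of literals.
A variable may appear several times in a list, even with both signs.
In a \emph{$k$-template}, every list has length $k$.
The quantities $V,a_i,b_i,o_i,d_i$ are defined as before, counting weights and multiplicities.
For example, the list $(x_1,x_1,\neg x_1)$ contributes $(1-x_1)^2x_1$ to $V$.
Thus $V$ need not be multilinear, and we always minimize it over the solid cube.

Each template variable stands for a cloud of copies, and each occurrence picks a copy at random.
The next lemma, proved in Appendix~\ref{app:realization}, makes this precise.

\begin{lemma}[Realization]\label{lem:realization}
Fix $k\ge2$ and $\eta>0$.
Consider a $k$-template with positive integer weights of total $M$, and positive integers $n_i$, one for each variable, with least common multiple $L$.
In time polynomial in $M$ and $L$, one can build a \MAXKSAT{} formula whose variables are partitioned into clouds $Q_i$, of sizes proportional to $n_i$, with the following properties.
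\begin{enumerate}[label=(\alph*)]
 \item Each variable of $Q_i$ occurs positively in a fraction $a_i/(M|Q_i|)$ of the clauses, and negatively in a fraction $b_i/(M|Q_i|)$.
 \item If $\x$ is Boolean and $V(\x)=0$, then giving all of $Q_i$ the value $x_i$ satisfies the formula.
 \item Every assignment violates at least a fraction $(\min V)/M-\eta$ of the clauses.
\end{enumerate}
\end{lemma}

We mainly use two choices of cloud sizes.
With $n_i=o_i$, the formula is regular, and the prediction $\mathbf0$ has error mass $\sum_io_ix_i/M$ with respect to the assignment in~(b).
With $n_i=d_i$, the same assignment gives $\Delta\varepsilon/m=\sum_id_ix_i/M$.
In both cases that assignment is optimal, since it satisfies every clause.

Call a family of templates \emph{tame} if clearing denominators gives polynomially bounded total weight and the pairs $(a_i,b_i)$ take a bounded number of values in each template.
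For a tame family, $L$ is polynomially bounded under both choices, so the realization takes polynomial time.

\subsection{The Base Formulas}
We use two standard results.
The first is the hardness of 3SAT-5~\citep{Feige}.
The second follows by applying the parallel repetition theorem of \citet{Raz} to the clause--variable game.

\begin{lemma}[\citealp{Feige,Raz}]\label{lem:pcp}
There is a rational $\delta_0>0$ for which the following problem is NP-hard.
Given a formula $\varphi$ with three distinct variables per clause and exactly five occurrences per variable, distinguish the \emph{yes-case}, in which $\varphi$ is satisfiable, from the \emph{no-case}, in which every assignment violates at least a fraction $\delta_0$ of its clauses.

For every $\zeta>0$ there are finite sets $\Sigma,\Gamma$ with $|\Gamma|\ge2$ such that $\varphi$ can be mapped in polynomial time to a biregular bipartite graph $(\mathcal L,\mathcal R,E)$ with surjections $\pi_e:\Sigma\to\Gamma$ for $e\in E$.
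A labeling $\mathcal L\to\Sigma$, $\mathcal R\to\Gamma$ satisfies $e$ if $\pi_e$ sends its left label to its right label.
In the yes-case some labeling satisfies all edges, and in the no-case none satisfies more than a fraction $\zeta$.
\end{lemma}

\begin{proposition}[Base formulas]\label{prop:base}
Let either $q_i=o_i$ and $\kappa>2/\omega_2$, or $q_i=d_i$ and $\kappa>1/\omega_1$.
There are a constant $A$ and a polynomial-time map from $\varphi$ to tame templates $\Psi$ of total weight at most $A$, in which every clause has between $2$ and $A$ literals on distinct variables, such that:
\begin{enumerate}[label=(\roman*)]
 \item in the yes-case, some Boolean $\x$ has $V(\x)=0$ and $\sum_iq_ix_i\le\kappa$;
 \item in the no-case, $V\ge1$ on the whole cube.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a rational $w\in(0,1)$ and an integer $r\ge2$.
Put $T=\lceil r^2/w\rceil$, and apply Lemma~\ref{lem:pcp} with $\zeta=1/(r^3T^2)$.

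\paragraph{Construction.}
A \emph{star} $\tau$ consists of a right vertex and a sequence of $r$ edges incident to it, with repetitions allowed.
Write $\ell_1,\dots,\ell_r$ for their left endpoints and $\pi_1,\dots,\pi_r$ for their surjections.
In a uniformly random star, each of the $r$ edges is uniform in $E$.

There is a \emph{label variable} $x_{i,\ell,\alpha}$ for each $i\in[r]$, $\ell\in\mathcal L$ and $\alpha\in\Sigma$.
There is a \emph{gate} $g_{\tau,\boldsymbol\alpha}$ for each star $\tau$ and each $\boldsymbol\alpha\in\Sigma^r$ with $\pi_1(\alpha_1)=\dots=\pi_r(\alpha_r)$.
Each gate has a private copy of the variables of $\varphi$.
A star $\tau$ contributes the following clauses.
\begin{itemize}
 \item \emph{Covering.} For each $f:\Gamma\to[r]$, the disjunction of all $x_{i,\ell_i,\alpha}$ with $f(\pi_i(\alpha))=i$, of weight $r^{-|\Gamma|}$.
 \item \emph{Linking.} For each $i\in[r]$ and $\alpha\in\Sigma$, the clause
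 $\neg x_{i,\ell_i,\alpha}\vee\bigvee_{\boldsymbol\alpha:\,\alpha_i=\alpha}g_{\tau,\boldsymbol\alpha}$, of weight $w/r$.
 \item \emph{Checking.} For each gate $g$ of $\tau$ and each clause $C$ of its copy of $\varphi$, the clause $\neg g\vee C$. The checking clauses of one gate have equal weights, which sum to $w/(r\delta_0)$.
\end{itemize}
Divide all weights by the number of stars.

The widths and the total weight are bounded in terms of $w$ and $r$.
Every clause has at least two literals because the maps $\pi_i$ are onto.
The pair $(a,b)$ of occurrence weights takes one value on label variables, one on gates, and at most six on private variables.
The family is therefore tame.

\paragraph{Completeness.}
Take a labeling that satisfies every edge.
Set $x_{i,\ell,\alpha}=1$ exactly when $\alpha$ is the label of $\ell$.
In each star, set the gate indexed by the labels of $\ell_1,\dots,\ell_r$ to $1$, and put a satisfying assignment of $\varphi$ in its private copy.
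Set all other variables to $0$.
If $\gamma$ is the label of the right vertex, the covering clause of $f$ is satisfied through $i=f(\gamma)$.
The linking and checking clauses are satisfied by construction.

There are $r|\mathcal L|$ true label variables, each with $a=1/(r|\mathcal L|)$ and $b=w/(r|\mathcal L|)$.
A gate lies in $r$ linking clauses, so the positive occurrences of the true gates have total weight $w$.
All remaining occurrences of true variables lie in checking clauses of true gates, and have total weight at most $4/(r\delta_0)$.
Summing over the true variables,
\begin{equation}\label{eq:cost}
 \sum o\le1+2w+\frac4{r\delta_0},\qquad\qquad\sum d\le1+w+\frac4{r\delta_0}.
\end{equation}

\paragraph{Soundness.}
Here $V$ is multilinear, so it suffices to consider a Boolean assignment.
Let $\Lambda_{i,\ell}=\{\alpha:x_{i,\ell,\alpha}=1\}$.
For a star, put $N=\sum_i|\Lambda_{i,\ell_i}|$, and call the star \emph{disjoint} if the sets $\pi_i(\Lambda_{i,\ell_i})$ are pairwise disjoint.
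We bound the violated weight of each star before the division.

In the no-case, each true gate causes a violated weight of at least $w/r$ among its checking clauses.
Each of the $N$ true label variables either has its linking clause violated, at cost $w/r$, or is served by a true gate in that clause.
A gate serves at most $r$ of them.
The violated weight is therefore at least $wN/r^2$, which is at least $1$ when $N>T$.

In a disjoint star, a gate serves at most one true label variable, since its $r$ labels have a common image.
Moreover, the covering clause of a random $f$ is violated with probability $(1-1/r)^{\sum_i|\pi_i(\Lambda_{i,\ell_i})|}\ge e^{-N/(r-1)}$.
With $s=N/(r-1)$, the violated weight of a disjoint star is thus at least
\[
 e^{-s}+\frac{wN}r\ge\Bigl(1-\frac1r\Bigr)(e^{-s}+ws)\ge\Bigl(1-\frac1r\Bigr)w(1-\ln w).
\]
Since $w(1-\ln w)\le1$, this bound also holds for stars with $N>T$.

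It remains to count the stars with $N\le T$ that are not disjoint.
Fix $i\ne j$.
Label each left vertex $\ell$ by a random element of $\Lambda_{i,\ell}$.
Label each right vertex by choosing a random incident edge $e$, with left endpoint $\ell'$, and applying $\pi_e$ to a random element of $\Lambda_{j,\ell'}$.
Use arbitrary labels when these sets are empty.
The expected fraction of satisfied edges is at least
\[
 T^{-2}\Pr_\tau\bigl[N\le T\text{ and }\pi_i(\Lambda_{i,\ell_i})\cap\pi_j(\Lambda_{j,\ell_j})\ne\emptyset\bigr],
\]
and it is at most $\zeta$.
By a union bound over $i$ and $j$, the remaining stars form a fraction at most $r^2T^2\zeta=1/r$.
Hence
\begin{equation}\label{eq:sound}
 V\ge(1-1/r)^2\,w(1-\ln w).
\end{equation}

\paragraph{Choice of parameters.}
As $r\to\infty$, the ratios of the two bounds in \eqref{eq:cost} to the bound in \eqref{eq:sound} tend to
\[
 \frac{1+2w}{w(1-\ln w)}\qquad\text{and}\qquad\frac{1+w}{w(1-\ln w)}.
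\]
At $w=\omega_2/2$ we have $-\ln w=2w$, so the first equals $2/\omega_2$.
At $w=\omega_1$ we have $-\ln w=w$, so the second equals $1/\omega_1$.
Choose a rational $w$ close to the relevant value and a large $r$, so that the ratio is below $\kappa$.
Multiplying all weights by a suitable rational constant gives (i) and~(ii).
\end{proof}

\subsection{Padding to Width $k$}
Fix $k\ge A$ and a rational $B\ge1$, and introduce a new variable $x_0$.
Lengthen every clause of $\Psi$ to width $k$ with copies of the literal $x_0$.
Then add, with weight $B$ each, the $2^k-1$ lists in $\{x_0,\neg x_0\}^k$ that contain $\neg x_0$.
The result is a tame $k$-template $\Psi_B$ whose total weight $M$ satisfies $B(2^k-1)\le M\le B2^k+A$.

In the yes-case, setting $x_0=0$ extends the satisfying assignment and leaves $\sum_iq_ix_i$ unchanged.
In the no-case, the violation polynomial of $\Psi_B$ is at least
\begin{equation}\label{eq:padding}
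 (1-x_0)^kV(\x)+B\bigl(1-(1-x_0)^k\bigr)\ge1 .
\end{equation}

\begin{theorem}[Optimal constant]\label{thm:local-hard}
Assume $\PneNP$.
For every $\eta\in(0,\omega_1)$ there is $k_0$ such that, for each $k\ge k_0$, no polynomial-time algorithm for \MAXKSAT{} guarantees $\OPT-p(\z)\le(\omega_1-\eta)\Delta\varepsilon$, even on satisfiable formulas.
\end{theorem}
\begin{proof}
Choose $\kappa>1/\omega_1$ with $(\omega_1-\eta)\kappa<1$.
Apply Proposition~\ref{prop:base} with $q_i=d_i$, let $k\ge A$, and realize $\Psi_1$ with $n_i=d_i$.
In the yes-case $\Delta\varepsilon/m\le\kappa/M$, so the algorithm would violate a fraction at most $(\omega_1-\eta)\kappa/M$ of the clauses.
In the no-case, \eqref{eq:padding} shows that every assignment violates a fraction at least $1/M-\eta'$, where $\eta'$ is the error in Lemma~\ref{lem:realization}.
Since $M\le2^k+A$, a small constant $\eta'$ separates the two cases.
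\end{proof}

\section{The Two Thresholds}\label{sec:thresholds}
Theorem~\ref{thm:local} gives an error-mass bound that reaches $2^{-k}m$ at $c=2/\omega_2$.
We now show that the random assignment can still be beaten up to $c=2/\omega_1$.
We then prove that both this range and the order of the margin are optimal for large $k$.

\subsection{Beating the Random Assignment}
\begin{theorem}[Small margin]\label{thm:margin}
Let $k\ge3$, let $c\in(0,2/\omega_1)$ be rational, and put $g=2/\omega_1-c$.
Then
\[
 \rho_k(c)\ge1-2^{-k}+\frac{g^2}{64\,k\,4^k}.
\]
\end{theorem}
\begin{proof}
Let $\lambda_0=c2^{-k}$ and $\nu=V(\x^*)/m$.
Minimize $\Xi(\bu)$ over $\bu\in[0,1]^n$ subject to $\sum_io_iu_i\le\lambda_0m$.
The promise makes $\x^*$ feasible, so $\Xi(\bu)\le\nu m$.
Define the imbalance
\[
 \beta=\frac1m\sum_i|a_i-b_i|u_i\le\lambda_0 .
\]
The algorithm forms two fractional points, makes each Boolean, and returns the better one.

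The first point $\y$ is the square-root rounding of $\bu$.
Since $2d_i=o_i+|a_i-b_i|$, Lemma~\ref{lem:sqrt} gives
\begin{equation}\label{eq:first}
 V(\y)/m\le\nu+\frac{\omega_1}2(\lambda_0+\beta).
\end{equation}

The second point has $y_i'=(1+\psi_i)/2$, where $\psi_i=\theta\operatorname{sgn}(a_i-b_i)u_i$ and $\theta=\beta/(2k\lambda_0)\le1/(2k)$.
Put $Z_C=\sum_{i\in C^-}\psi_i-\sum_{i\in C^+}\psi_i$.
Then $|Z_C|\le1$, so
\[
 2^kv_C(\y')\le e^{Z_C}\le1+Z_C+Z_C^2 .
\]
The average of $Z_C$ over the clauses is $-\theta\beta$.
Also $Z_C^2\le\theta^2k\sum_{i\in C^+\cup C^-}u_i$, whose average is at most $\theta^2k\lambda_0$.
Hence
\begin{equation}\label{eq:second}
 V(\y')/m\le2^{-k}\Bigl(1-\frac{\beta^2}{4k\lambda_0}\Bigr).
\end{equation}

If $\beta\ge g2^{-k}/2$, then \eqref{eq:second} gives a satisfied fraction of at least $1-2^{-k}+g^2/(16ck4^k)$, which suffices because $c<4$.
Otherwise \eqref{eq:first} gives $V(\y)/m\le\nu+(1-\omega_1g/4)2^{-k}$.
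As $\omega_1>1/2$, a rational approximation of $\y$ achieves $\nu+(1-g/8)2^{-k}$.
If $\nu\le g2^{-k}/16$, it satisfies a fraction at least $1-2^{-k}+g2^{-k}/16$.
If $\nu>g2^{-k}/16$, then \eqref{eq:second} gives a ratio of at least
\[
 \frac{1-2^{-k}}{1-\nu}\ge1-2^{-k}+\frac{g2^{-k}}{32}.
\]
Both margins exceed the claimed one because $g<4$.
\end{proof}

\subsection{Making the Random Assignment Optimal}\label{sec:embedding}
At the center of the cube, the violation polynomial of a $k$-template of weight $M$ equals $2^{-k}M$.
To rule out every gain over the random assignment, we make the center a global minimum in the no-case.
Its gradient must then vanish, which raises the occurrence weight of variable $i$ from $o_i$ to at least $2d_i$.

All other corrections cost little error mass when $k$ is large.
A clause with $k-1$ copies of a variable contributes order $k^2$ to the second derivative, but only order $k$ to the occurrence weight.
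In the next statement, $\iota=1$ leaves the imbalance in place and $\iota=0$ removes it.

\begin{proposition}[Embedding]\label{prop:embedding}
Let $\Psi$ and $A$ be as in Proposition~\ref{prop:base}, let $\theta\in(0,1)$ be rational, and let $\iota\in\{0,1\}$.
For each fixed $k\ge k_0(A,\theta)$, one can build in polynomial time a tame $k$-template with one new variable $x_0$, total weight $M=(1-\theta)2^k+O(1)$, and violation polynomial $U$, such that:
\begin{enumerate}[label=(\alph*)]
 \item every satisfying assignment of $\Psi$, extended by $x_0=0$, is a zero of $U$;
 \item a variable $i$ of $\Psi$ has occurrence weight at most $(1+\theta)o_i$ if $\iota=1$, and at most $2(1+\theta)d_i$ if $\iota=0$;
 \item in the no-case, $(\min U)/M\ge2^{-k}-\iota\cdot O(4^{-k}/k)$.
\end{enumerate}
Here $o_i$ and $d_i$ refer to $\Psi$, and the implied constants depend only on $A$ and $\theta$.
\end{proposition}

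\begin{proof}
Put $B=1-\theta$, and note that $\sum_io_i\le A^2$.

\paragraph{Construction.}
The template has five blocks.
\begin{enumerate}[label=(\arabic*)]
 \item Every clause of $\Psi$, with its weight, lengthened by copies of $x_0$.
 \item Only if $\iota=0$: for each $i$, the less frequent literal of $x_i$ followed by $k-1$ copies of $\neg x_0$, with weight $|a_i-b_i|$.
 \item For each $i$, two clauses of weight $\theta o_i/(2(k-1))$. One has $k-1$ copies of $x_i$, the other has $k-1$ copies of $\neg x_i$, and both end with $\neg x_0$.
 \item For each list in $\{x_0,\neg x_0\}^{k-2}$ that contains $\neg x_0$, its two extensions by $(x_0,x_0)$ and $(\neg x_0,\neg x_0)$, with weight $2B$ each.
 \item One clause with $k-1$ copies of one literal of $x_0$ and one copy of the other. Its sign and weight are chosen to make the positive and negative occurrence weights of $x_0$ equal.
\end{enumerate}
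Clauses of weight zero are omitted.

Blocks (1)--(3) have total weight $O(1)$.
Block~(4) has weight $B2^k-4B$, and adding its two missing clauses would make it balanced.
So the imbalance of $x_0$ before block~(5) is $O(k)$, and block~(5) has weight $O(1)$.
This gives the value of $M$.
The new occurrence weights of a variable $i\ne0$ depend only on $(a_i,b_i)$, so the family is tame.
Every clause outside block~(1) contains $\neg x_0$, which proves~(a).
Block~(2) raises $o_i$ to $2d_i$, and block~(3) adds $\theta o_i\le2\theta d_i$, which proves~(b).

For~(c), use the coordinates $\psi_i=2x_i-1$ and $t=2x_0-1$.
The value at the center is
\[
 U_0=U(\mathbf0,0)=2^{-k}M=B+O(2^{-k}),
\]
and the violation polynomial of block~(4) is $B(1+t^2)\bigl(1-(1-x_0)^{k-2}\bigr)$.

\paragraph{The region $|t|\ge1/k$.}
Every clause of $\Psi$ has at least two literals, so block~(1) contributes at least $(1-x_0)^{k-2}V(\x)\ge(1-x_0)^{k-2}$.
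Together with block~(4), this is a convex combination of $1$ and $B(1+t^2)$.
Therefore, for large $k$,
\[
 U\ge\min\{1,\,B+B/k^2\}\ge U_0 .
\]

\paragraph{The region $|t|\le1/k$.}
A clause of weight $w_C$ contributes $2^{-k}w_CF_C(\boldsymbol\psi)H_C(t)$ to $U$.
Here $F_C$ is a product of factors $1\pm\psi_i$, and $H_C$ is a product of at most $k$ factors $1\pm t$.
In this region, every such product $H$ satisfies
\begin{equation}\label{eq:H}
 |H(t)-1|\le2k|t|,\qquad|H(t)-1-H'(0)t|\le k^2t^2 .
\end{equation}

First take $\boldsymbol\psi=\mathbf0$.
Adding and subtracting the two missing clauses of block~(4) gives $U(\mathbf0,t)=B(1+t^2)+2^{-k}R(t)$.
Here $R$ is a linear combination of such products, and the absolute values of its coefficients sum to $O(1)$.
Block~(5) ensures that $R'(0)=0$.
By \eqref{eq:H},
\begin{equation}\label{eq:t}
 U(\mathbf0,t)\ge U_0+Bt^2-O(2^{-k}k^2t^2).
\end{equation}

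Next we bound
\[
 D=2^k\bigl(U(\boldsymbol\psi,t)-U(\mathbf0,t)\bigr)=\sum_Cw_C\bigl(F_C(\boldsymbol\psi)-1\bigr)H_C(t).
\]
Blocks (4) and~(5) contribute nothing.
Write $\|\boldsymbol\psi\|^2=\sum_io_i\psi_i^2$, so that $\sum_io_i|\psi_i|\le A\|\boldsymbol\psi\|$.

In blocks (1) and~(2), each $F_C$ has at most $A$ factors.
Hence $|F_C-1|\le2^A\sum_{i\in C}|\psi_i|$, and $F_C-1$ differs from its linear part by at most $2^A\sum_{i\in C}\psi_i^2$.
Variable $i$ has occurrence weight at most $2o_i$ in these blocks, and the weighted linear parts sum to $\iota\sum_i(b_i-a_i)\psi_i$.
Writing $H_C=1+(H_C-1)$ and using \eqref{eq:H}, we find that these blocks contribute at least
\[
 -K(\iota+k|t|)\|\boldsymbol\psi\|-K\|\boldsymbol\psi\|^2
\]
for a constant $K=K(A)$.

In block~(3), $H_C(t)=1+t\ge1/2$, and $(1+\psi_i)^{k-1}+(1-\psi_i)^{k-1}-2\ge(k-1)(k-2)\psi_i^2$.
This block therefore contributes at least $\theta(k-2)\|\boldsymbol\psi\|^2/4$.
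For large $k$, completing the square gives
\begin{equation}\label{eq:psi}
 D\ge\frac{\theta k}8\|\boldsymbol\psi\|^2-K(\iota+k|t|)\|\boldsymbol\psi\|
 \ge-\frac{2K^2(\iota+k|t|)^2}{\theta k}
 \ge-\frac{4K^2}{\theta}\Bigl(\frac\iota k+kt^2\Bigr).
\end{equation}

Combine \eqref{eq:t} and \eqref{eq:psi}.
For large $k$, the term $Bt^2$ absorbs the other multiples of $t^2$.
In both regions, then,
\[
 U\ge U_0-\iota\cdot\frac{4K^2}{\theta k2^k}.
\]
Dividing by $M=2^kU_0$ proves~(c).
\end{proof}

\subsection{The Best Approximation Ratio}
\begin{theorem}[Three phases]\label{thm:phases}
Assume $\PneNP$ and fix $c>0$.
\begin{enumerate}[label=(\roman*)]
 \item If $c\le2/\omega_2$, then $\lim_{k\to\infty}2^k\bigl(1-\rho_k(c)\bigr)=\omega_2c/2$.
 \item If $2/\omega_2<c<2/\omega_1$, then $\rho_k(c)=1-2^{-k}+\Theta(4^{-k}/k)$ as $k\to\infty$, with constants depending on $c$.
 \item If $c>2/\omega_1$, then $\rho_k(c)=1-2^{-k}$ for all $k\ge k_0(c)$.
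\end{enumerate}
The same statements hold when the inputs are restricted to satisfiable regular formulas.
\end{theorem}
\begin{proof}
The lower bound on $\rho_k(c)$ in~(i) follows from Theorem~\ref{thm:local} and $\OPT\ge(1-2^{-k})m$.
In~(ii) it follows from Theorem~\ref{thm:margin}, applied to a rational number between $c$ and $2/\omega_1$.
In~(iii) it is given by the derandomized random assignment.

For the upper bounds, we realize a template with $n_i=o_i$ and predict $\mathbf0$.
Suppose that the yes-case gives a satisfiable formula with $\lambda\le c2^{-k}$, and that in the no-case the violation polynomial is at least $\mu M$ everywhere.
By Lemma~\ref{lem:realization}, any ratio above $1-\mu$ would distinguish the two cases.
Thus $\rho_k(c)\le1-\mu$.

For~(i), apply Proposition~\ref{prop:base} with $q_i=o_i$ and $\kappa>2/\omega_2$.
Use $\Psi_B$ with a rational $B>\kappa/c>1$.
For large $k$, the yes-case has $\lambda\le\kappa/M\le c2^{-k}$.
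By \eqref{eq:padding}, we may take $\mu=1/(B2^k+A)$.
Hence $\liminf_k2^k(1-\rho_k(c))\ge1/B$, and $1/B$ can be made arbitrarily close to $\omega_2c/2$.

For~(ii), take $q_i=o_i$, and choose $\kappa>2/\omega_2$ and $\theta$ with $\kappa(1+\theta)/(1-\theta)<c$.
Apply Proposition~\ref{prop:embedding} with $\iota=1$.
For large $k$ we get $\lambda\le(1+\theta)\kappa/M\le c2^{-k}$ and $\mu=2^{-k}-O(4^{-k}/k)$.

For~(iii), take $q_i=d_i$, and choose $\kappa>1/\omega_1$ and $\theta$ with $2\kappa(1+\theta)/(1-\theta)<c$.
Apply Proposition~\ref{prop:embedding} with $\iota=0$.
For large $k$ we get $\lambda\le2(1+\theta)\kappa/M\le c2^{-k}$ and $\mu=2^{-k}$.
\end{proof}

\paragraph{Small widths.}
A simpler reduction gives a weaker constant for every width, on formulas that need not be regular.

\begin{proposition}\label{prop:small}
If $\PneNP$, then $\rho_k(12)=1-2^{-k}$ for every $k\ge3$.
\end{proposition}
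\begin{proof}
For every $\eta>0$, it is NP-hard to distinguish satisfiable MAX-$3$-SAT formulas from those in which every assignment violates a fraction at least $1/8-\eta$ of the clauses~\citep{Hastad}.
Give such a formula total weight $1$, so that $\sum_io_i=3$.
If it is satisfiable, then either it or the formula obtained by negating every literal has a satisfying assignment with $\sum_io_ix_i\le3/2$.
We apply the following construction to both.

Append $k-3$ copies of $x_0$ to every clause.
Add, with weight $1/8$, each list in $\{x_0,\neg x_0\}^k$ that has $\neg x_0$ among its first $k-3$ entries.
The total weight is $M=2^{k-3}$, so in the yes-case one of the two templates has a satisfying assignment of error mass at most $12\cdot2^{-k}$.
In the no-case, both violation polynomials have the form
\[
 (1-x_0)^{k-3}V(\x)+\tfrac18\bigl(1-(1-x_0)^{k-3}\bigr)\ge\tfrac18-\eta=2^{-k}M-\eta .
\]
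Realize both with $n_i=1$.
For small enough $\eta$, running an algorithm of ratio above $1-2^{-k}$ on both formulas would distinguish the two cases.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
If $\PneNP$, the best width-independent constant in the local bound for \MAXKSAT{} is $W(1)$.
For large $k$, a prediction stops giving a gain of order $2^{-k}$ at error mass about $2.346\cdot2^{-k}$, and stops giving any gain at about $3.526\cdot2^{-k}$.
Linear programming suffices to match the hardness bounds in all three phases.

The sharp lower bounds need $k$ to be large, and we have not optimized $k_0$.
For a fixed $k\ge3$, Theorem~\ref{thm:margin} and Proposition~\ref{prop:small} only place the critical value of $c$ between $2/W(1)$ and $12$.
We also leave open the behavior at $c=2/W(1)$ exactly, and the best constant when $\Delta$ is a fixed small number, since $\Delta$ grows with $n$ in our hard formulas.

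\appendix
\section*{Appendix}
\section{Proof of the Scalar Inequality}\label{app:scalar}
\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Write $h=h(y)$ and $L=-\ln(1-y)\ge h$.
Taking logarithms and using $-\ln\omega_1=\omega_1$, the claim becomes
\[
 \omega_1\Bigl(\frac Lh-1\Bigr)-L-\ln\Bigl(1-\frac y2\Bigr)\ge0 .
\]
We have $\omega_1>1/2$, $-\ln(1-y/2)\ge y/2+y^2/8$, and $1-2h=(1-y)^2$.
The left side is therefore at least
\[
 \frac L{2h}-\frac12-L+\frac y2+\frac{y^2}8
 =\frac{y^2}8-\frac{(1-y)\bigl(h-(1-y)L\bigr)}{2h}.
\]
The series $h-(1-y)L=\sum_{j\ge3}y^j/(j(j-1))$ has decreasing coefficients.
After multiplication by $1-y$, all terms beyond the first are negative, so the product is at most $y^3/6-y^4/12=y^2h/6$.
The last display is thus at least $y^2/8-y^2/12>0$.
\end{proof}

\section{Proof of the Realization Lemma}\label{app:realization}
\begin{proof}[Proof of Lemma~\ref{lem:realization}]
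We first remove repeated variables within a clause, and then remove repeated clauses.

\emph{Step 1.}
Fix an integer $K\ge\max\{k,2k^2/\eta\}$, and replace variable $i$ by the copies $\{i\}\times\mathbb Z_{n_i}\times[K]$.
Consider a template clause on variables $i_1,\dots,i_k$.
For each unit of its weight, each $(g_1,\dots,g_k)\in[L]^k$, and each sequence $(e_1,\dots,e_k)$ of distinct elements of $[K]$, form a clause with the same signs on the variables $(i_s,\,g_s\bmod n_{i_s},\,e_s)$.
Each of these clauses has $k$ distinct variables.
Number them $1,\dots,J$, counting repetitions.

\emph{Step 2.}
Let $q$ be the least odd prime above $\max\{J,4/\eta^2\}$.
The parabolas $P_j=\{(\gamma,\gamma^2+j):\gamma\in\mathbb F_q\}$, for $j\in[J]$, are pairwise disjoint.
Replace each variable $v$ of Step~1 by the copies $(v,\alpha)$ with $\alpha\in\mathbb F_q^2$.
Replace clause $j$, on variables $v_1,\dots,v_k$, by all clauses with the same signs on $(v_1,\alpha_1),\dots,(v_k,\alpha_k)$ for which $\alpha_1+\dots+\alpha_k\in P_j$.

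A final clause determines this sum, hence $j$, and hence the sequence $(\alpha_s)$.
So no clause is repeated.
The cloud $Q_i$ has $n_iKq^2$ elements, and the construction takes polynomial time.
Every unit of weight produces the same number of clauses, and among these each position is uniformly distributed over its cloud.
This proves~(a), and (b) is immediate.

For~(c), fix an assignment and an index $j$.
Let $f_s:\mathbb F_q^2\to\{0,1\}$ indicate the copies of $v_s$ on which the $s$-th literal is false.
By Fourier inversion on $\mathbb F_q^2$, the violated fraction of the clauses that replace clause $j$ is
\[
 \sum_\chi\Bigl(\mathbb E_{\alpha\in P_j}\chi(\alpha)\Bigr)\prod_{s=1}^k\widehat{f_s}(\chi).
\]
For a nontrivial character $\chi$, the expectation is zero or a normalized quadratic Gauss sum, so its modulus is at most $q^{-1/2}$.
Also $|\widehat{f_s}|\le1$, and $\sum_\chi|\widehat{f_1}(\chi)\widehat{f_2}(\chi)|\le1$ by Cauchy--Schwarz and Parseval.
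The violated fraction is therefore within $q^{-1/2}\le\eta/2$ of $\prod_s\mathbb Ef_s$.

Now average over $j$.
Sampling $e_1,\dots,e_k$ independently, instead of without replacement, changes this average by at most $k^2/K\le\eta/2$.
With independent sampling it equals $V(\bar\x)/M$, where $\bar x_i$ is the fraction of ones in $Q_i$.
This proves~(c).
\end{proof}

\end{document}
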